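# Contractive Domain Translation with Incomplete Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unpaired domain translation, similar inputs should receive similar translations. Incomplete transport (IT) provides maps $T_w$ that run from the optimal transport map at $w=1$ to the nearest-neighbor map at $w=\infty$. Each end has a classical contraction theorem, and we ask what happens in between. We prove that Caffarelli's contraction theorem holds for every weight $w$, with a sharp dimension-free constant. This is the diagonal case of a Prékopa–Leindler inequality for IT potentials. For IT, Caffarelli's hypothesis is also necessary in a precise sense, and contraction can fail between two contractive ends. For compactly supported log-concave targets, we prove a Lipschitz bound free of both the weight and the dimension. Finally, we characterize the soft domain losses that preserve contraction. Kullback–Leibler is the borderline case, and the vanilla GAN loss fails.

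## 1 Introduction

An **unpaired** translation method looks for a map $T$ from a source distribution $\mathbb P$ into the domain of a target distribution $\mathbb Q$. Gazdieva, Korotin, Selikhanovych and Burnaev [1] proposed to take the cheapest map with $T\sharp\mathbb P\le w\mathbb Q$, which they call the *incomplete transport* (IT) map $T_w$. For $w=1$, it is the optimal transport (OT) map. As $w\to\infty$, it approaches the *extremal transport* (ET) map, which sends $x$ to its nearest neighbor in $\operatorname{Supp}(\mathbb Q)$.

For the quadratic cost, both ends have a **contraction** theorem. The OT map from a Gaussian to a more log-concave measure is 1-Lipschitz [2], and so is the projection onto a convex set. This suggests a question: **is the IT map a contraction for the weights in between?** Estimates for OT do not answer it. The measure $T_w\sharp\mathbb P$ is unknown, and its density generally jumps across a free boundary.

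**Contributions.** We prove a Prékopa–Leindler inequality for IT potentials (§3.1) and deduce a sharp contraction theorem for all weights (§3.2). We use the ET limit to prove a converse, and we bound the loss of contraction for compact log-concave targets (§3.3). We then determine which soft domain losses share the property (§3.4).

**Notation.** We work on $\mathbb R^d$ with $c(x,y)=\frac12|x-y|^2$. All probability measures have finite second moments. The source $\mathbb P$ has a positive continuous density $\rho$, and the target $\mathbb Q$ has a finite upper semicontinuous density $q$. We write $\gamma=\mathcal N(0,I)$, and $u^*$ for the Legendre transform of $u$. For points or numbers $y_0,y_1$ and $t\in(0,1)$, we put $y_t=(1-t)y_0+ty_1$. A *contraction* is a map with a 1-Lipschitz version.

## 2 Background on Optimal Transport

**Standard OT.** Let $\operatorname{Cost}(\mathbb P,\nu)$ be the minimum of $\int c\,d\pi$ over couplings of $\mathbb P$ and $\nu$. By Brenier's theorem, the minimizer is unique and is induced by a map $\nabla u$. The function $u:\mathbb R^d\to\mathbb R$ is convex and unique up to a constant [22].

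**Incomplete transport.** For $w\ge1$, the IT problem is
$$\operatorname{Cost}_w(\mathbb P,\mathbb Q)=\min_{\nu\le w\mathbb Q}\operatorname{Cost}(\mathbb P,\nu),\tag{1}$$
where $\nu$ ranges over probability measures. Its dual [1, Theorem 4] maximizes $\int f^c\,d\mathbb P+w\int f\,d\mathbb Q$ over *potentials* $f\le0$, where $f^c(x)=\inf_y\{c(x,y)-f(y)\}$. Since [1] treats compact spaces, we prove below what we need on $\mathbb R^d$, allowing $f$ to take the value $-\infty$.

**Caffarelli's theorem.** We say that $\mathbb P$ has *curvature at most* $\Lambda>0$ if $\log\rho+\frac\Lambda2|x|^2$ is convex. This holds for any distribution convolved with $\mathcal N(0,\Lambda^{-1}I)$. We say that $\mathbb Q$ has *curvature at least* $\lambda$ if $\log q+\frac\lambda2|y|^2$ is concave for some version of $q$. If both conditions hold and $\lambda>0$, the OT map is $\sqrt{\Lambda/\lambda}$-Lipschitz [2, 3]. Throughout, we put
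$$L=\max\{1,\sqrt{\Lambda/\lambda}\}.$$

## 3 Main Results

We begin with an inequality between three IT problems (§3.1) and then take the three problems equal (§3.2). Next, we examine the assumptions on the target (§3.3) and on the constraint (§3.4). All proofs are in Appendix B.

### 3.1 A Prékopa–Leindler Inequality for Potentials

**Proposition 1** (Structure of IT maps). *Let $w>1$. The IT plan is unique and is induced by $T_w=\nabla u_w$ with $u_w$ convex. One can normalize $u_w$ so that $f_w=\frac12|\cdot|^2-u_w^*$ has maximum $0$, and then $f_w$ solves the dual problem. The closed sets $C_w=\{f_w=0\}$ increase with $w$, the map $T_w$ is the identity a.e. on $C_w$, and*
$$T_w\sharp\mathbb P=\mathbb P|_{C_w}+w\mathbb Q|_{\mathbb R^d\setminus C_w}.\tag{2}$$
*If $T_w$ is a contraction, then $C_w$ is convex and is the set of its fixed points.*

We call $C_w$ the *core*. It contains all the unused capacity of the target, and (2) gives $\mathbb Q(C_w)\ge1-1/w$.

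**Theorem 1** (Prékopa–Leindler inequality for IT potentials). *Let $\mathbb P$ have curvature at most $\Lambda$, and fix $t\in(0,1)$ and $\lambda>0$. Consider three IT problems with source $\mathbb P$ and weights larger than $1$, labelled by $i\in\{0,t,1\}$. Let $g^{(i)}$ be the density of $w\mathbb Q$ in problem $i$, and let $f^{(i)}$ be its potential. Suppose that, for all $y_0,y_1$,*
$$g^{(t)}(y_t)\ge e^{\frac\lambda2t(1-t)|y_0-y_1|^2}\,g^{(0)}(y_0)^{1-t}\,g^{(1)}(y_1)^t.\tag{3}$$
*Then, for all $y_0,y_1$,*
$$f^{(t)}(y_t)\ge(1-t)f^{(0)}(y_0)+tf^{(1)}(y_1)-\tfrac12\big(1-\tfrac1L\big)t(1-t)|y_0-y_1|^2.\tag{4}$$
*If $\lambda\ge\Lambda$, the last term vanishes and the cores satisfy $C^{(t)}\supset(1-t)C^{(0)}+tC^{(1)}$.*

None of the three targets has to be log-concave. From (3), the classical Prékopa–Leindler inequality compares three total masses. Theorem 1 compares the solutions of three transport problems at every point.

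### 3.2 Contraction for Every Weight

**Theorem 2** (Caffarelli's theorem for IT). *Let $\mathbb P$ have curvature at most $\Lambda$ and $\mathbb Q$ have curvature at least $\lambda>0$. For every $w>1$,*
$$1\le\operatorname{Lip}(T_w)\le\max\{1,\sqrt{\Lambda/\lambda}\}.$$
*The upper bound is the best possible for every fixed $d,w,\Lambda,\lambda$.*

The estimate is global, so it holds across the free boundary $\partial C_w$. Varying the weight in Theorem 1 describes how this boundary moves.

**Corollary 1** (Joint concavity). *If $\lambda\ge\Lambda$ in Theorem 2, then $(y,s)\mapsto f_{e^s}(y)$ is concave on $\mathbb R^d\times(0,\infty)$. In particular, the entry time $y\mapsto\inf\{\log w:y\in C_w\}$ is a convex function.*

### 3.3 Targets with Less Curvature

For OT, a small support can replace curvature. The OT map from $\gamma$ to any log-concave target whose support has diameter $R$ is $R/\sqrt{2\pi}$-Lipschitz [4]. For IT, the curvature condition cannot be replaced.

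**Theorem 3** (Necessity of Caffarelli's condition). *Let $d\ge2$ and $\mathbb P=\gamma$. Let $q$ be positive and continuous on an open convex set of full $\mathbb Q$-measure. The following are equivalent.*

1. *$\mathbb Q$ has curvature at least $1$.*
2. *For every $w>1$ and every target $\mathbb Q'$ with a log-concave density relative to $\mathbb Q$, the IT map from $\gamma$ to $\mathbb Q'$ is a contraction.*

The obstruction appears in the ET limit. The saturated part of the target shrinks to a thin layer along the boundary, and the thickness of this layer records $d\gamma/d\mathbb Q'$. Even when contraction fails, a dimension-free bound survives.

**Theorem 4** (Compact log-concave targets). *Let $\mathbb P$ have curvature at most $\Lambda$, and let $\mathbb Q$ be log-concave with support of diameter $R$. For every $w>1$,*
$$\operatorname{Lip}(T_w)\le1+3R\sqrt\Lambda.$$

### 3.4 Soft Domain Losses

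In [1], IT is compared with unbalanced OT and with GANs that have an $\ell^2$ term. With the source marginal fixed, these replace the constraint in (1) by a penalty of strength $\tau>0$:
$$\min_\nu\big\{\operatorname{Cost}(\mathbb P,\nu)+\tau D_F(\nu)\big\},\qquad D_F(\nu)=\int F(r)\,d\mathbb Q+F'(\infty)\,\nu^\perp(\mathbb R^d).\tag{5}$$
Here $\nu=r\mathbb Q+\nu^\perp$ is the Lebesgue decomposition of a probability measure. We call $F$ a *soft loss* if it is convex and lower semicontinuous on $[0,\infty)$, and finite and $C^1$ on $(0,\infty)$. A *solution map* is the OT map from $\mathbb P$ to a minimizer of (5).

**Theorem 5** (Losses that preserve contraction). *For a strictly convex soft loss $F$, the following are equivalent.*

1. *The function $z\mapsto F'(e^z)$ is convex.*
2. *For all $d$, all $\tau>0$ and all $\mathbb P,\mathbb Q$ as in Theorem 2, problem (5) has an $L$-Lipschitz solution map.*
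3. *For $\mathbb P=\mathcal N(0,1)$, $\mathbb Q=\mathcal N(-1,1)$ and all $\tau>0$, problem (5) has a 1-Lipschitz solution map.*

| Loss | $F'(e^z)$, up to constants | Preserves contraction |
|---|---|---|
| Pearson $\chi^2$ | $e^z$ | yes |
| Kullback–Leibler (KL) | $z$ | yes (borderline) |
| Squared Hellinger | $-e^{-z/2}$ | no |
| Jensen–Shannon (vanilla GAN) | $-\log(1+e^{-z})$ | no |
| Reverse KL | $-e^{-z}$ | no |

## 4 Related Work

**Contraction theorems.** Caffarelli's theorem has been reproved by entropic regularization [3] and by convex-order projection [5]. It has been extended to general moduli of convexity [7] and to heavy tails [6]. Gwóźdź [4] proved dimension-free bounds for compact log-concave targets, with a better constant than ours at $w=1$. These works prescribe both marginals. Their hypotheses generally fail for the measure (2), and the bound of [4] is false for IT even after taking the maximum with $1$ (§5).

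**Partial OT.** The regularity theory of [8, 9, 10] concerns bounded domains, and its estimates depend on the dimension and on density bounds. Problem (1) is also the Wasserstein projection studied in [11], which proves BV estimates for the projected density. We know of no earlier dimension-free Lipschitz bound for these maps.

**Unbalanced OT and JKO steps.** The paper [12] reduces regularity for unbalanced OT to regularity for standard OT. For the KL loss, (5) is one step of the Jordan–Kinderlehrer–Otto scheme. Lee [13] and Coudreuse [14] proved one-step Hessian bounds for that scheme on the torus. The KL case of Theorem 5 is a whole-space relative of their estimates. To our knowledge, the characterization is new.

**Concavity methods.** Building subsolutions from envelopes and infimal convolutions is a known technique [15, 16], and transport proofs of Brunn–Minkowski inequalities go back at least to [17]. The remarks in Appendix B say where we use earlier ideas.

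## 5 Evaluation on Toy Examples

**Square.** Let $d=2$, $\mathbb P=\gamma$, and let $\mathbb Q$ be uniform on $[-a,a]^2$. The OT map acts coordinatewise and has Lipschitz constant $2a/\sqrt{2\pi}$, which can be arbitrarily small. The ET map is the projection onto the square. However, $e^{-|y|^2/2}$ is not convex along an edge. By Lemma 4 below and Theorem 4,
$$1<\operatorname{Lip}(T_w)\le1+9a\qquad\text{for all large }w.$$
Thus contraction at both ends does not imply contraction in between.

**Convex sets.** Let $\mathbb P=\gamma$ and $w\mathbb Q=M\gamma|_K$, where $K$ is a convex body and $M\gamma(K)>1$. Put $\mathcal H(K)=-\log(1-\gamma(K))$. The core $C$ is a convex body in $K$, and equality of masses in (2) reads
$$\mathcal H(K)=\mathcal H(C)-\log(1-1/M).$$
Take convex bodies $K_0,K_1$ and $K=(1-t)K_0+tK_1$. Define $M_i$ by $-\log(1-1/M_i)=\mathcal H(K_i)/n$, and let $M=M_0^{1-t}M_1^t$. Replace the three sets by their cores $n-1$ times. Theorem 1 preserves the Minkowski inclusion, and log-concavity of $\gamma$ keeps the middle weight above $1$. Hence $\mathcal H(K)\ge(n-1)/M$, and $n\to\infty$ gives
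$$\mathcal H(K)\ge\mathcal H(K_0)^{1-t}\,\mathcal H(K_1)^t.$$
This inequality is not new, as it follows from Ehrhard's [21]. It is strictly stronger than log-concavity of $\gamma$, so the inclusion of cores carries more information than the comparison of masses.

## 6 Potential Impact

**(1) Concave potentials.** When $\lambda\ge\Lambda$, restricting the dual problem to concave $f$ loses nothing. The inner minimization in the algorithm of [1] then becomes strongly convex in the output $T(x)$.

**(2) Concentration of translated samples.** If $\mathbb P=\gamma$ and $\lambda\ge1$, the measure (2) is a 1-Lipschitz image of $\gamma$. It therefore satisfies the Gaussian isoperimetric and log-Sobolev inequalities for every $w$, although it need not be log-concave.

**(3) Outlier scores.** The zero set of the potential is suggested in [1] for outlier detection, which requires a choice of $w$. Under the assumptions of Corollary 1, a single convex function encodes these sets for all weights.

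## References

[1] M. Gazdieva, A. Korotin, D. Selikhanovych, E. Burnaev. Extremal domain translation with neural optimal transport. *NeurIPS*, 2023. arXiv:2301.12874.

[2] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.

[3] M. Fathi, N. Gozlan, M. Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. *Calc. Var. PDE* 59, 2020.

[4] M. Gwóźdź. Dimension-free Lipschitz bounds for Brenier maps to compact log-concave targets. arXiv:2608.15906.

[5] N. Gozlan. Presenting a proof of Caffarelli's contraction theorem via convex-order projections. arXiv:2612.13123.

[6] Y. Ruan. A contraction criterion for monotone measure-preserving maps via convex-order projection. arXiv:2612.51013.

[7] N. Gozlan, M. Sylvestre. Global regularity estimates for optimal transport via entropic regularisation. arXiv:2501.11382.

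[8] L. Caffarelli, R. McCann. Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Ann. of Math.* 171, 2010.

[9] A. Figalli. The optimal partial transport problem. *Arch. Ration. Mech. Anal.* 195, 2010.

[10] S. Chen, J. Liu, X.-J. Wang. $C^{2,\alpha}$ regularity of free boundaries in optimal transportation. *Comm. Pure Appl. Math.* 76, 2023.

[11] G. De Philippis, A. Mészáros, F. Santambrogio, B. Velichkov. BV estimates in optimal transportation and applications. *Arch. Ration. Mech. Anal.* 219, 2016.

[12] T. Gallouët, R. Ghezzi, F.-X. Vialard. Regularity theory and geometry of unbalanced optimal transport. arXiv:2112.11056.

[13] P. W. Y. Lee. The Harnack inequality and the Jordan–Kinderlehrer–Otto scheme. arXiv:1509.01894.

[14] F. Coudreuse. Li–Yau–Hamilton inequality on the JKO scheme for the granular-medium equation. arXiv:2510.09231.

[15] O. Alvarez, J.-M. Lasry, P.-L. Lions. Convex viscosity solutions and state constraints. *J. Math. Pures Appl.* 76, 1997.

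[16] P. Salani. A Brunn–Minkowski inequality for the Monge–Ampère eigenvalue. *Adv. Math.* 194, 2005.

[17] R. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.

[18] D. Alexander, I. Kim, Y. Yao. Quasi-static evolution and congested crowd transport. *Nonlinearity* 27, 2014.

[19] M. Jacobs, I. Kim, J. Tong. The $L^1$-contraction principle in optimal transport. arXiv:2006.09557.

[20] G. Demange, D. Gale, M. Sotomayor. Multi-item auctions. *J. Polit. Econ.* 94, 1986.

[21] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 1983.

[22] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[23] R. T. Rockafellar, R. Wets. *Variational Analysis*. Springer, 1998.

[24] M. Crandall, H. Ishii, P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* 27, 1992.

## Appendix A. Limitations

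**Setting.** The results concern exact maps, the quadratic cost and sources of full support. They do not cover image data on curved manifolds or trained networks. The constant $3$ in Theorem 4 is not optimal.

**General partial OT.** Theorem 2 fails if the source is relaxed instead of the target. That problem is solved by the inverse of an IT map. If this inverse is a contraction, then $D^2u_w\succeq I$ a.e. The non-positive function $u_w-\frac12|x|^2$ is then convex, hence constant, and the map is the identity. For $1<w<1/\sigma$ we have $\mathcal N(0,\sigma^2)\not\le w\mathcal N(0,1)$. So the optimal map from a part of $w\mathcal N(0,1)$ onto $\mathcal N(0,\sigma^2)$ is not a contraction.

## Appendix B. Proofs

Hessians of convex functions are taken in Alexandrov's sense and exist a.e. We use three standard facts.

* **Change of variables** [17, §4]. For convex $v:\mathbb R^d\to\mathbb R$ and Borel $k\ge0$, one has $\int k(\nabla v)\det D^2v\,dx\le\int k\,dy$. If $\nabla v\sharp\mathbb P$ has density $k$, then $\rho=k(\nabla v)\det D^2v$ a.e.
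* **Stability** [22, Corollary 5.23], [23, Theorems 7.17, 11.34]. If $\nu_n\to\nu$ weakly and the second moments converge, the OT maps from $\mathbb P$ converge in $L^2(\mathbb P)$. Since $\rho>0$, their convex potentials, normalized at $0$, satisfy $u_n\to u$ locally uniformly. Consequently $\liminf u_n^*\ge u^*$ everywhere, and $u_n^*\to u^*$ uniformly on compact subsets of $\operatorname{int}\{u^*<\infty\}$.
* **Jensen's lemma** [24, Lemma A.3]. Let a locally semiconvex function $\Psi$ have a strict local maximum. In every neighborhood of it, the points that are local maxima of $\Psi$ plus some linear function contain a set of positive measure.

We treat (1) and (5) together and absorb $\tau$ into $F$. Problem (1) corresponds to the *IT loss*, which is $0$ on $[0,w]$ and $+\infty$ beyond, where $w>1$. Its one-sided derivatives are $F'_-(s)=0$ for $s\le w$ and $F'_+(s)=0$ for $s<w$, and they are $+\infty$ otherwise. For convex $v$, put $p_v=v^*-\frac12|\cdot|^2$.

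**Lemma 1** (Optimality conditions). *Let $F$ be an IT loss or a soft loss, and let $\nu=r\mathbb Q+\nu^\perp$ be a minimizer with $\mathbb Q(r>0)>0$. The convex potential $u$ of the OT map from $\mathbb P$ to $\nu$ can be normalized so that $p=p_u$ satisfies*
$$p\le F'_+(r)\quad\mathbb Q\text{-a.e.},\qquad \operatorname*{ess\,inf}_{\{r>0\}}\big(p-F'_-(r)\big)=0,\tag{6}$$
*where the essential infimum is taken with respect to $\mathbb Q$.*

*Proof.* The measure $\nu$ is concentrated on the convex set $\{u^*<\infty\}$. Hence $\{r>0\}$ lies in its interior $\Omega$, up to a $\mathbb Q$-null set. Take compact sets
$$E_-\subset\Omega\cap\{r>0\},\qquad E_+\subset\{F'_+(r)<\infty\}$$
of positive $\mathbb Q$-measure on which $r$ is continuous. Let $\chi_\pm$ be $\mathbb Q$ conditioned on $E_\pm$, and let $\nu_\epsilon=\nu+\epsilon(\chi_+-\chi_-)$. For small $\epsilon$, this is a probability measure with $\nu\le2\nu_\epsilon$.

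Let $u_\epsilon$ be its convex potential, with $u_\epsilon(0)=u(0)$. The function $p_\epsilon=p_{u_\epsilon}$ is integrable for $\nu_\epsilon$, and hence for $\nu$. We have $\frac12|x|^2-u_\epsilon(x)-p_\epsilon(y)\le c(x,y)$, with equality on the OT plan to $\nu_\epsilon$. Together with the minimality of $\nu$, this gives
$$\int p_\epsilon\,d(\chi_+-\chi_-)\le\frac{\operatorname{Cost}(\mathbb P,\nu)-\operatorname{Cost}(\mathbb P,\nu_\epsilon)}{\epsilon}\le\frac{D_F(\nu_\epsilon)-D_F(\nu)}{\epsilon}.$$
Let $\epsilon\downarrow0$. On the left we use stability and Fatou's lemma, noting that $u_\epsilon^*\ge-u(0)$. On the right, the difference quotients of $F$ are bounded above and decrease. We obtain
$$\int\big(p-F'_+(r)\big)\,d\chi_+\le\int\big(p-F'_-(r)\big)\,d\chi_-.$$
By Lusin's theorem, the essential supremum of $p-F'_+(r)$ on $\{F'_+(r)<\infty\}$ is at most the essential infimum $b$ of $p-F'_-(r)$ on $\{r>0\}$. Both sets have positive measure, so $b$ is finite. Replace $u$ by $u+b$. ∎

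Call an IT loss or a soft loss *regular* if $F'_-\ge0$ and $F'(\infty)=\infty$. For a regular loss $\nu^\perp=0$, and we define
$$\beta(z)=\sup\{s>0:F'_-(s)\le z\},\qquad\sup\emptyset=0.$$
For $s>0$, we have $s\le\beta(z)$ if and only if $F'_-(s)\le z$. Thus $\beta$ is finite, non-decreasing, upper semicontinuous and zero on $(-\infty,0)$. For IT, $\beta=w\mathbf 1_{[0,\infty)}$. A convex $v:\mathbb R^d\to\mathbb R$ is *feasible at $x$* if it is twice differentiable there and
$$\rho(x)\le q(y)\,\beta(p_v(y))\det D^2v(x),\qquad y=\nabla v(x).\tag{7}$$

**Lemma 2** (Maximality). *Let $F$ be regular and let $u$ be normalized by (6). Then $u$ is feasible a.e. and $u\le\frac12|\cdot|^2$. If a finite convex function $v$ is feasible a.e. on $\{v>u\}$, then $v\le u$.*

*Proof.* By (6), $r\le\beta(p)$ holds $\nu$-a.e., so the Jacobian equation gives feasibility. In particular $p(\nabla u)\ge0$ a.e. Hence $\frac12|x|^2-u(x)=p(\nabla u(x))+c(x,\nabla u(x))\ge0$ a.e., and the inequality holds everywhere by continuity.

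Put $g=v-u$. Let $G=u^*-v^*$ on $\{v^*<\infty\}$ and $G=-\infty$ elsewhere. Where $u$ and $v$ are differentiable, the Fenchel inequality gives
$$G(\nabla u(x))\le g(x)\le G(\nabla v(x)),\tag{8}$$
with equality on the left only if $\nabla u(x)=\nabla v(x)$. For $s>0$, we have
$$\nu(G>s)\le\mathbb P(g>s)\le\int_{\{G>s\}}\beta(p_v)\,d\mathbb Q\le\nu(G>s).$$
The first step uses the left half of (8). The second uses (7), the right half of (8) and the change of variables. For the third, note that $p_v<p\le F'_+(r)$ a.e. on $\{G>s\}$, so $\beta(p_v)\le r$ there.

All three steps are therefore equalities, for every $s>0$. It follows that $G(\nabla u)=g$, and hence $\nabla g=0$, a.e. on $\{g>0\}$. So the locally Lipschitz function $\max\{g,0\}$ is a constant $s_0$. If $s_0>0$, then $v=u+s_0$ is feasible a.e. The Jacobian equation then gives $r\le\beta(p-s_0)$, that is, $p-F'_-(r)\ge s_0$, $\nu$-a.e. This contradicts (6). ∎

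*Proof of Proposition 1.* The set $\{\nu\le w\mathbb Q\}$ is weakly compact and the cost is lower semicontinuous, so a minimizer $\nu$ exists. Every IT plan is optimal between its marginals and is thus induced by a map. The average of two IT plans is an IT plan, which gives uniqueness.

Normalize $u=u_w$ by (6). Lemma 2 gives $p\ge0$. By (6), $p=0$ a.e. on $\{r<w\}$, a set of positive $\mathbb Q$-measure. So $f_w=-p$ has maximum $0$, and $r=w$ a.e. outside $C_w$. Since $f_w^c=\frac12|\cdot|^2-u$ and $\int f_w\,d(w\mathbb Q-\nu)=0$, the dual value of $f_w$ equals $\operatorname{Cost}_w(\mathbb P,\mathbb Q)$.

If $y\in C_w$, then $u^*\ge\frac12|\cdot|^2$ with equality at $y$. Thus $y\in\partial u^*(y)$ and $y\in\partial u(y)$. Hence $T_w$ is the identity a.e. on $C_w$. Moreover, $T_w(x)=y\in C_w$ forces $x=y$ unless $\partial u^*(y)$ contains several points, and such $y$ form a $\nu$-null set. This proves (2).

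For $w'>w$, the function $u_w$ is feasible for the weight $w'$. So $u_w\le u_{w'}$ and $f_w\le f_{w'}$, and the cores increase. Finally, if $T_w$ is a contraction, then $p$ is convex. Its set of minimizers $C_w$ is convex, and $T_w(y)=y$ is equivalent to $0\in\partial p(y)$. ∎

**Bibliographical remark.** The saturation property (2) is known, see [9, 11]. Lemma 2 is a continuous analogue of the minimal equilibrium price in auctions [20]. Related comparison principles for Wasserstein minimization appear in [18, 19].

**Lemma 3** (Interpolation). *Let $\mathbb P$ have curvature at most $\Lambda$. Consider three problems $i\in\{0,t,1\}$ with source $\mathbb P$, regular losses and potentials $u^{(i)}$ normalized by (6). Put $m^{(i)}(y,z)=q^{(i)}(y)\beta^{(i)}(z)$. Suppose that, for all $y_0,y_1,z_0,z_1$,*
$$m^{(t)}(y_t,z_t)\ge e^{\frac\lambda2t(1-t)|y_0-y_1|^2}m^{(0)}(y_0,z_0)^{1-t}m^{(1)}(y_1,z_1)^t.\tag{9}$$
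*Then, for all $x_0,x_1$,*
$$(1-t)u^{(0)}(x_0)+tu^{(1)}(x_1)\le u^{(t)}(x_t)+\tfrac L2t(1-t)|x_0-x_1|^2.\tag{10}$$

*Proof.* It suffices to prove (10) with an arbitrary $\ell>L$ in place of $L$. Define
$$v(x)=\sup_{h\in\mathbb R^d}\Big\{(1-t)u^{(0)}(x-th)+tu^{(1)}\big(x+(1-t)h\big)-\tfrac\ell2t(1-t)|h|^2\Big\}.$$
By Lemma 2, the expression in braces is at most $\frac12|x|^2-\frac{\ell-1}2t(1-t)|h|^2$. So the supremum is attained, and $v$ is finite and convex. We show that $v$ is feasible for problem $t$ wherever it is twice differentiable. Lemma 2 then gives $v\le u^{(t)}$, as required.

Fix such a point $x$, and put $y=\nabla v(x)$ and $A=D^2v(x)$. Take a maximizer $h$, and put $x_0=x-th$ and $x_1=x+(1-t)h$. For $\eta>0$, the function
$$\begin{aligned}\Psi(a_0,a_1)={}&(1-t)u^{(0)}(a_0)+tu^{(1)}(a_1)-\tfrac\ell2t(1-t)|a_0-a_1|^2-\langle y,a_t-x\rangle\\&-\tfrac12\langle(A+\eta I)(a_t-x),a_t-x\rangle-|a_0-x_0|^4-|a_1-x_1|^4\end{aligned}$$
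is locally semiconvex and has a strict local maximum at $(x_0,x_1)$. For $i=0,1$, the convex function $u^{(i)}$ is thus touched from above at $x_i$ by a smooth function. It is therefore differentiable there, and the gradients are
$$y_0=y-t\ell h,\qquad y_1=y+(1-t)\ell h.$$
In particular $y_t=y$. Put $z_i=p_{u^{(i)}}(y_i)=\langle x_i,y_i\rangle-u^{(i)}(x_i)-\frac12|y_i|^2$. Expanding gives
$$z_t=p_v(y)-\tfrac12t(1-t)(\ell^2-\ell)|h|^2\le p_v(y).\tag{11}$$

For almost every pair $(a_0,a_1)$, each $u^{(i)}$ is feasible at $a_i$. By Jensen's lemma, there are such pairs arbitrarily close to $(x_0,x_1)$ with $D^2\Psi(a_0,a_1)\preceq0$. Testing this matrix on vectors $(\xi,\xi)$ gives, for close enough pairs,
$$(1-t)D^2u^{(0)}(a_0)+tD^2u^{(1)}(a_1)\preceq A+2\eta I.$$
We apply log-concavity of the determinant and (7) at $a_0$ and $a_1$. As $a_i\to x_i$, we have $\nabla u^{(i)}(a_i)\to y_i$ and $p_{u^{(i)}}(\nabla u^{(i)}(a_i))\to z_i$. Since $m^{(i)}$ is upper semicontinuous, passing to the limit and then letting $\eta\to0$ yields
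$$m^{(0)}(y_0,z_0)^{1-t}m^{(1)}(y_1,z_1)^t\det A\ge\rho(x_0)^{1-t}\rho(x_1)^t\ge e^{-\frac\Lambda2t(1-t)|h|^2}\rho(x).$$
By (9), (11) and the monotonicity of $\beta^{(t)}$,
$$m^{(t)}\big(y,p_v(y)\big)\det A\ge e^{\frac12t(1-t)(\lambda\ell^2-\Lambda)|h|^2}\rho(x)\ge\rho(x).$$
This is (7). ∎

*Proof of Theorem 1.* For IT losses, (3) implies (9), so (10) holds. Given $y_0,y_1$ and $x$, choose $x_0,x_1$ with $x_t=x$ and $x_1-x_0=(y_1-y_0)/L$. Then (10) gives
$$\langle x,y_t\rangle-u^{(t)}(x)\le(1-t)\big[\langle x_0,y_0\rangle-u^{(0)}(x_0)\big]+t\big[\langle x_1,y_1\rangle-u^{(1)}(x_1)\big]-\frac{t(1-t)}{2L}|y_0-y_1|^2.$$
Bound the brackets by Legendre transforms and take the supremum over $x$. Subtracting the result from $\frac12|y_t|^2$ gives (4). If $L=1$, the inclusion of cores follows from $f^{(t)}\le0$. ∎

**Bibliographical remark.** The construction of $v$ follows the envelope method of [15, 16]. Comparing three points through the concavity of $\log\det$ is the idea behind [2], and it is explicit in [5]. The additional observation here is (11), which shows that the construction also respects the sign constraint on the potential. As a result, no regularity of the free boundary is needed.

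*Proof of Theorem 2.* Apply (10) to three copies of the same problem, for all $t$. Then $u_w$ and $\frac L2|\cdot|^2-u_w$ are both convex, so $T_w$ is $L$-Lipschitz. The lower bound holds because $T_w$ fixes a set of positive measure.

It remains to prove sharpness for $\lambda<\Lambda$. Let $\mathbb P=\mathcal N(0,\Lambda^{-1}I)$ and $\mathbb Q_n=\mathcal N(n\xi,\lambda^{-1}I)$, where $|\xi|=1$. Translate the minimizer of (1) by $-n\xi$. The result $\nu_n$ minimizes
$$\operatorname{Cost}(\mathbb P,\nu)+n\int\langle y,\xi\rangle\,d\nu\qquad\text{over }\nu\le w\mathbb Q_0.$$
The first term is bounded on this set. Hence $\nu_n$ converges, together with its mean, to the unique minimizer of the integral. This minimizer is $w\mathbb Q_0$ restricted to a half-space $\{\langle y,\xi\rangle\le a\}$.

Suppose that all the IT maps are $L'$-Lipschitz. By Gaussian concentration, under $\nu_n$ the variable $\langle y,\xi\rangle$ falls more than $s$ below its mean with probability at most $e^{-\Lambda s^2/(2L'^2)}$. This bound passes to the limit, where the probability is $e^{-\lambda s^2/2+O(s)}$. Thus $L'^2\ge\Lambda/\lambda$. ∎

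*Proof of Corollary 1.* Apply Theorem 1 with $g^{(i)}=e^{s_i}q$. The set $\{(y,s):f_{e^s}(y)\ge0\}$ is then convex, so its lower boundary is the graph of a convex function. ∎

**Lemma 4** (Boundary layer). *Let $d\ge2$ and $\mathbb P=\gamma$. Let $q=e^{-V-|y|^2/2}$ on a closed cube $K$ and $q=0$ outside, where $V$ is continuous on $K$. If $T_w$ is a contraction along a sequence $w\to\infty$, then $e^V$ is convex on each facet of $K$.*

*Proof.* Let $\Pi$ be the projection onto $K$. Take independent $X\sim\gamma$ and $Z$ uniform on $K$. The variable $(1-\epsilon)\Pi(X)+\epsilon Z$ lies in $K$ and has a bounded density, so its law is admissible in (1) for large $w$. Hence $\operatorname{Cost}_w\to\int c(x,\Pi(x))\,d\gamma$. For $y\in K$, we have $c(x,y)\ge c(x,\Pi(x))+\frac12|y-\Pi(x)|^2$. Therefore $T_w\to\Pi$ in $L^2(\gamma)$.

By (2), $\gamma(C_w\setminus K)=0$ and $\mathbb Q(K\setminus C_w)\le1/w$. Using (2) again, we get the weak convergence
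$$w\mathbb Q|_{K\setminus C_w}\longrightarrow\Pi\sharp\big(\gamma|_{\mathbb R^d\setminus K}\big).\tag{12}$$

Along the given sequence, $C_w$ is convex. It eventually contains any given compact subset of $\operatorname{int}K$, since otherwise it would miss a half-ball of fixed radius in $K$. Rotate so that $K=K'\times[a',a]$ and the facet is $K'\times\{a\}$. On each compact convex subset of $\operatorname{int}K'$, the thickness
$$h_w(z)=a-\max\{s:(z,s)\in C_w\cap K\}$$
is defined for large $w$, is convex, and tends to $0$ uniformly.

Test (12) against $\zeta(z)\eta(s)/q(z,s)$. Here $\zeta$ is continuous with compact support in $\operatorname{int}K'$, and $\eta$ is continuous, equal to $0$ near $a'$ and to $1$ near $a$. For large $w$, the left side is $\int\zeta\,wh_w\,dz$. On the open facet, the limit measure has density proportional to $e^{-|z|^2/2}$. So $wh_w$ converges in distributions to a positive multiple of $e^{V(z,a)}$. A continuous distributional limit of convex functions is convex. ∎

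*Proof of Theorem 3.* Under (1), every $\mathbb Q'$ has curvature at least $1$, and Theorem 2 gives (2).

Conversely, assume (2) and write $q=e^{-V-|y|^2/2}$ on the open convex set $O$. Take a cube $K\subset O$ and a linear function $l$. Lemma 4, applied to $\mathbb Q'\propto e^{l}\,\mathbb Q|_K$, shows that $e^{V-l}$ is convex on the facets of $K$. Given $y_0,y_1$ in one facet, choose $l$ so that $V-l$ has the same value at both points. Then $(V-l)(y_t)$ is at most this value, which means $V(y_t)\le(1-t)V(y_0)+tV(y_1)$. Since $d\ge2$, every segment close enough to a given point of $O$ lies in a facet of such a cube. Thus $V$ is locally convex, and hence convex on $O$. ∎

*Proof of Theorem 4.* We average $u=u_w$ along a direction at two scales and apply Lemma 2 to the average.

*Step 1: the competitor.* Fix a unit vector $\xi$. The function $u$ is Lipschitz, and its slopes in direction $\xi$ lie in an interval of length $R$. Put $\sigma=R\sqrt{\Lambda/(2\pi)}$. For $\epsilon\in(0,1)$, define $\delta>0$ and $B$ by
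$$\Lambda(1-\epsilon)\delta^2=\epsilon\log2,\qquad B=\max\{1,\,2\sigma(1-\epsilon)^{-1/\epsilon}\}.$$
Let $H_1$ have the Laplace density $\frac1{2\delta}e^{-|h|/\delta}$, and let $H_2\sim\mathcal N(0,\Lambda^{-1})$. Let $H$ be their mixture with weights $1-\epsilon$ and $\epsilon$. The Laplace density is the Green function of $1-\delta^2\partial_h^2$, so
$$b(x):=\partial_\xi^2\,\mathbb Eu(x+H_1\xi)=\delta^{-2}\big(\mathbb Eu(x+H_1\xi)-u(x)\big).$$
By symmetry of $H_2$,
$$0\le\mathbb Eu(x+H_2\xi)-u(x)\le\tfrac R2\,\mathbb E|H_2|=\sigma/\Lambda.\tag{13}$$
Define the convex function
$$v(x)=\mathbb Eu(x+H\xi)-(1-\epsilon)\delta^2B-\epsilon\sigma/\Lambda.$$
From $u\le\frac12|\cdot|^2$, $\mathbb EH_1^2=2\delta^2$, $B\ge1$ and (13), we get $v\le\frac12|\cdot|^2$. So $\beta(p_v)=w$ in (7). By (13), we also have $b>B$ on $\{v>u\}$.

*Step 2: feasibility.* For a.e. $x\in\{v>u\}$, the function $v$ is twice differentiable at $x$, and $u$ is feasible at $x+h\xi$ for a.e. $h$. Fix such an $x$, and write $b=b(x)$, $A_h=D^2u(x+h\xi)$ and $a_h=\langle A_h\xi,\xi\rangle$. The bound on slopes gives $\int a_h\,dh\le R$. Second differences of convex functions are non-negative, so Fatou's lemma gives
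$$D^2v(x)\succeq\mathbb EA_H,\qquad\langle D^2v(x)\xi,\xi\rangle\ge(1-\epsilon)b,\qquad\mathbb Ea_{H_1}\le b.$$
Since $q$ is bounded, (7) bounds $\log\det A_h$ from below by a quadratic in $h$. As $\mathbb EA_H$ is finite, $\log\det A_H$ and $\log a_H$ are integrable.

Let $k$ be the density of $H_2$. Jensen's inequality gives $\mathbb E\log a_{H_1}\le\log b$ and
$$\mathbb E\log a_{H_2}=\mathbb E\log\frac{a_{H_2}}{k(H_2)}+\mathbb E\log k(H_2)\le\log\sigma-\tfrac12.$$
The function $A\mapsto\log\det A-\log\langle A\xi,\xi\rangle$ is concave and non-decreasing on positive definite matrices. Indeed, it is the log-determinant of the quadratic form $z\mapsto\min_s\langle A(z+s\xi),z+s\xi\rangle$ on $\xi^\perp$. Hence
$$\begin{aligned}\log\det D^2v(x)-\mathbb E\log\det A_H&\ge\log\big((1-\epsilon)b\big)-\mathbb E\log a_H\\&\ge\log(1-\epsilon)+\epsilon\log\frac b\sigma+\frac\epsilon2\\&\ge\epsilon\log2+\frac\epsilon2=\frac\Lambda2\,\mathbb EH^2.\end{aligned}$$
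Next, $\nabla v(x)=\mathbb E\nabla u(x+H\xi)$. Log-concavity of $q$, feasibility of $u$ and the curvature bound on $\mathbb P$ give
$$\log\big(wq(\nabla v(x))\big)+\mathbb E\log\det A_H\ge\mathbb E\log\rho(x+H\xi)\ge\log\rho(x)-\frac\Lambda2\,\mathbb EH^2.$$
Adding the last two displays shows that $v$ is feasible at $x$.

*Step 3: conclusion.* Lemma 2 gives $v\le u$. By the left half of (13), $b\le B+\sigma/\log2$ everywhere. As $\epsilon\to0$, the Laplace averages converge uniformly to $u$. Therefore, in distributions,
$$\partial_\xi^2u\le\max\{1,2e\sigma\}+\sigma/\log2\le1+7\sigma\le1+3R\sqrt\Lambda.$$
Since $u$ is convex and $\xi$ is arbitrary, the theorem follows. ∎

**Bibliographical remark.** The idea of removing the dimension by comparing Hessians at points translated along one direction is due to Gwóźdź [4]. Her maximum principle differentiates the Monge–Ampère equation, which the jump in (2) prevents here. The two-scale average needs only the inequality (7).

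*Proof of Theorem 5.* **(1) ⇒ (2).** Absorb $\tau$ into $F$. The function $\psi(z)=F'(e^z)$ is convex and strictly increasing. Hence $F'(s)\ge F'(1)+a\log s$ for some $a>0$, which gives $F'(\infty)=\infty$ and $F(0)<\infty$. Let $F_n$ be $F$ with its graph over $[0,1/n]$ replaced by the tangent at $1/n$. Then $F_n\to F$ uniformly.

Subtracting $F'(1/n)s$ from $F_n(s)$ changes (5) by a constant and produces a regular loss. Its function $\beta_n$ is log-concave, because the set
$$\{(z,\zeta):e^\zeta\le\beta_n(z)\}=\{(z,\zeta):\max\{\psi(\zeta)-F'(1/n),0\}\le z\}$$
is convex. A minimizer exists, since the objective is weakly lower semicontinuous and its sublevel sets have bounded second moments. Lemma 3, applied to three copies of this problem, shows that its solution map $S_n$ is $L$-Lipschitz.

The maps $S_n$ are bounded in $L^2(\mathbb P)$. A subsequence therefore converges locally uniformly to an $L$-Lipschitz gradient $S$ of a convex function. By lower semicontinuity and the uniform convergence of $F_n$, the measure $S\sharp\mathbb P$ minimizes (5).

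**(2) ⇒ (3)** is immediate.

**(3) ⇒ (1).** Let $S_\tau$ be the 1-Lipschitz solution maps, and let $\nu_\tau=S_\tau\sharp\mathbb P=r_\tau\mathbb Q+\nu_\tau^\perp$. We have $D_F\ge F(1)$. Also, $\mathbb P$ can be approximated in transport cost by measures whose densities relative to $\mathbb Q$ lie between two positive constants. Comparing with these gives $\operatorname{Cost}(\mathbb P,\nu_\tau)\to0$ as $\tau\to0$.

For small $\tau$, the Lipschitz map $S_\tau$ is thus non-constant, so $\nu_\tau$ has a nonzero absolutely continuous part. Lemma 1 gives a function $p_\tau$ with $p_\tau\le\tau F'_+(r_\tau)$ a.e., and equality holds a.e. on $\{r_\tau>0\}$. This function is convex because $S_\tau$ is a contraction.

If $F'(\infty)<\infty$, then $p_\tau$ is bounded above on $\mathbb R$ and hence constant. Then $S_\tau$ is the identity and $r_\tau=d\mathbb P/d\mathbb Q=e^{y+1/2}$. This is impossible, since $F'(r_\tau)$ is constant and $F'$ is strictly increasing. So $F'(\infty)=\infty$ and $\nu_\tau=r_\tau\mathbb Q$.

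We may take $r_\tau=\beta(p_\tau/\tau)$, where $\beta$ is the inverse of $F'$ extended by zero. Thus $r_\tau$ is quasi-convex. Its $\mathbb Q$-averages over intervals converge to those of the strictly increasing function $e^{y+1/2}$. For any $a$, comparing the averages over $[a-2,a-1]$ and $[a-1,a]$ shows that $r_\tau$ is non-decreasing on $[a,\infty)$ for small $\tau$. Monotonicity and convergence of averages give $r_\tau(y)\to e^{y+1/2}$ for every $y$. Hence $F'(e^{y+1/2})$ is the pointwise limit of the convex functions $p_\tau/\tau$, and so it is convex. ∎
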